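# Assortment optimization with a fixed number of attraction channels: an index rule and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assortment problems with several logit-type customer segments are usually NP-hard, even with two segments. We classify these problems when each of $K$ segments has its own channel and the channels are coupled product by product, through switching customers, placement restrictions or placement rewards. Constraints across products, such as shelf space, are excluded. A coupling is *monotone* if adding a product to an eligible channel is always allowed and lowers neither its placement reward nor the switching terms of the other channels. For fixed $K$, we prove that monotone couplings give a strongly polynomial problem, and that every other coupling gives an NP-hard one. In the monotone case, some optimal plan places each product separately by an index that depends on $2K$ common numbers. In particular, the unconstrained problem under the multichannel attraction model (MAM) with $n$ products, fixed $K$ and any switching network can be solved in $O(n^{2K})$ operations. Under the Exponential Time Hypothesis, this exponent cannot be reduced to $o(K)$. For fixed $K$, we also give a lossless rounding method and a fully polynomial approximation scheme for monotone couplings, and we extend the exact algorithm for the MAM to Markov chain substitution of bounded rank.

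*Keywords:* Retailing; Omnichannel; Assortment optimization; Discrete choice modeling; Computational complexity

## 1. Introduction

An omnichannel retailer must decide where to sell each of its products. Withdrawing a product from a store sends some customers to other products on the same shelf and others to the website or to a pickup service. The assortments of the channels are therefore interdependent, although each channel serves customers with different preferences.

Vasilyev, Maier, & Seifert (2023) introduced the multichannel attraction model (MAM) to describe this behavior. They solved the two-channel assortment problem by mixed integer programming and found a ranking rule for one channel when the other carries every product. Because the MAM is a mixture of choice models, they expected the problem to be NP-hard. They left its complexity and the existence of a fully polynomial time approximation scheme (FPTAS) open. They also defined the model for any number of channels and proposed studying buy-online-and-pick-up-in-store as a third channel.

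Behind these questions lies a more general one. A single logit assortment can be optimized by a threshold rule, but two logit segments that must share an assortment already give an NP-hard problem. Which links between assortments destroy the threshold structure, and which preserve it?

We answer this question for a fixed number $K$ of channels coupled product by product, in the sense of Section 3. The model has no shelf-space constraints. Our contributions are as follows.

- **An index rule.** For monotone couplings, two numbers per channel suffice to decide the optimal placement of every product separately. This gives a strongly polynomial algorithm (Theorem 1). The MAM is monotone for every switching network, so it is not NP-hard for any fixed $K$ unless P = NP.
- **Lossless rounding.** For monotone couplings, a natural nonlinear relaxation can be rounded without loss. This yields an FPTAS (Theorem 2).
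- **A dichotomy.** Every coupling that is not monotone makes the problem NP-hard (Theorem 3).
- **The order of the exponent.** Under the Exponential Time Hypothesis (ETH), the exponents of both algorithms cannot be made $o(K)$, even for the MAM itself (Theorem 4).
- **The role of the attraction form.** The MAM remains polynomially solvable if substitution within each channel follows a Markov chain of bounded rank. Without a rank bound, three channels are NP-hard (Theorem 5).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 present the exact and approximate algorithms. Section 6 establishes the limits of tractability, and Section 7 concludes. The proofs are in the appendices.

## 2. Theoretical background and related literature

### 2.1. Assortment optimization under related choice models

Under the multinomial logit model (MNL), a revenue-ordered assortment is optimal (Talluri & van Ryzin, 2004). The problem remains tractable under the general attraction model (Gallego, Ratliff, & Shebalov, 2015) and the Markov chain choice model (Blanchet, Gallego, & Goyal, 2016).

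The problem is NP-hard for a mixture of two MNL models (Rusmevichientong, Shmoys, Tong, & Topaloglu, 2014) and for one MNL model with fixed product costs (see Kunnumkal & Martínez-de-Albéniz, 2019). Désir, Goyal, & Zhang (2022) gave approximation schemes for mixtures with a fixed number of segments. Nip, Wang, & Wang (2017) proved NP-hardness for a single-channel model in which customers make only one transition.

### 2.2. Coupled assortments

The closest positive result is due to Cao, Rusmevichientong, & Topaloglu (2023). They solved the assortment problem for a mixture of one MNL segment and independent demand by linear programming. In our terms, this is one channel with a monotone placement reward. Theorem 1 allows any fixed number of attraction segments, together with interactions among them.

Barré, El Housni, Ibn Brahim, Lodi, & Segev (2023) required each product to be shown to a minimum number of customers, and solved the problem when all customers follow the same MNL model. For a fixed number of different MNL segments, El Housni, Feng, & Topaloglu (2024) obtained a logarithmic approximation under general covering constraints. Theorem 1 solves their deterministic problem exactly when each covering constraint concerns a single product.

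Several of our tools are established ones. Enumerating the cells of an arrangement is used for the capacitated MNL problem by Rusmevichientong, Shen, & Shmoys (2010) and for low-dimensional convex maximization by Onn & Rothblum (2004). Our objective is not convex, and the new step is to prove that such an enumeration still contains an optimum. Our FPTAS guesses denominators on a geometric grid, as in Désir et al. (2022). Our lower bound encodes cliques by piecewise linear functions of few variables, an idea used for neural networks and zonotopes by Froese, Grillo, Hertrich, & Stargalla (2025) and Das et al. (2026).

## 3. Coupled attraction model

### 3.1. Model formulation

Let $\mathcal N=\{1,\dots,n\}$ be the products and $\mathcal C=\{1,\dots,K\}$ the channels. The *placement* $T_j\subseteq\mathcal C$ of product $j$ is the set of channels that offer it. A *plan* is a vector $T=(T_1,\dots,T_n)$. We write $U+d$ for $U\cup\{d\}$.

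We first recall the MAM (Vasilyev et al., 2023, Appendix A). There are $\Lambda_c>0$ customers of type $c$, who begin in channel $c$. Their no-purchase option has attractiveness $v_0^{(c)}>0$, and product $j$ has attractiveness $v_j^{(c)}\ge0$. Switching to channel $d\ne c$ has weight $u_{dj}^{(c)}\ge0$, and going to another retailer has weight $w_j^{(c)}\ge0$. Put

$$
\alpha_{cj}=v_j^{(c)}-w_j^{(c)}-\sum_{d\neq c}u_{dj}^{(c)},\qquad
\alpha_{c0}=v_0^{(c)}+\sum_{j\in\mathcal N}\big(v_j^{(c)}-\alpha_{cj}\big).
$$

The model assumes $\alpha_{cj}\ge0$. Define

$$
D_c(T)=\alpha_{c0}+\sum_{j:\,c\in T_j}\alpha_{cj}. \tag{1}
$$

If $c\in T_j$, a type-$c$ customer buys $j$ in channel $c$ with probability $v_j^{(c)}/D_c(T)$. Otherwise she buys it in channel $d\in T_j$ with probability $u_{dj}^{(c)}/D_c(T)$. A sale of $j$ in channel $c$ earns $r_{cj}\ge0$.

We study the following more general problem:

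$$
\max_{T_j\in\Gamma_j,\ j\in\mathcal N}\ R(T)=\sum_{c\in\mathcal C}\Lambda_c\frac{N_c(T)}{D_c(T)}+\sum_{j\in\mathcal N}\varphi_j(T_j), \tag{2}
$$

where $D_c$ is given by (1) and

$$
N_c(T)=\sum_{j:\,c\in T_j}a_{cj}+\sum_{j:\,c\notin T_j}b_{cj}(T_j).
$$

Here $\Gamma_j$ is a nonempty family of permitted placements and $\varphi_j$ is a placement reward. The *switching term* $b_{cj}(U)$ is defined for $U\in\Gamma_j$ with $c\notin U$. All data are nonnegative rationals, $\Lambda_c$ and $\alpha_{c0}$ are positive, and functions are given by tables.

The unconstrained MAM problem is the case

$$
\Gamma_j=2^{\mathcal C},\qquad \varphi_j=0,\qquad a_{cj}=r_{cj}v_j^{(c)},\qquad b_{cj}(U)=\sum_{d\in U}r_{dj}u_{dj}^{(c)}. \tag{3}
$$

We call $(\Gamma_j,\varphi_j,b_{1j},\dots,b_{Kj})$ the *coupling* of product $j$. A channel is *eligible* if it belongs to some member of $\Gamma_j$.

**Definition 1.** A coupling $(\Gamma,\varphi,b_1,\dots,b_K)$ is *monotone* if the following hold for every $U\in\Gamma$ and every eligible channel $d\notin U$:

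1. $U+d\in\Gamma$;
2. $\varphi(U+d)\ge\varphi(U)$;
3. $b_c(U+d)\ge b_c(U)$ for every $c\notin U+d$.

### 3.2. Model discussion

Monotonicity does not mean that larger assortments earn more. Adding a product to channel $d$ can reduce the profit from type-$d$ customers, because it cannibalizes other products or keeps them from switching to a more profitable channel. Definition 1 only requires that the addition do no harm elsewhere.

The MAM coupling (3) is monotone for all parameter values. It remains monotone under each of the following modifications.

- A product must appear in at least a given number of channels, or in channels with at least a given total traffic.
- A supplier pays a bonus that increases with the set of channels carrying its product.
- Switching customers try several channels in nonincreasing order of unit profit. If a product has the same unit profit everywhere, any search order qualifies.

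Couplings that are not monotone include a common assortment ($\Gamma=\{\emptyset,\{1,2\}\}$), nested assortments ($\Gamma=\{\emptyset,\{1\},\{1,2\}\}$), exclusive placement ($\Gamma=\{\emptyset,\{1\},\{2\}\}$) and fixed listing costs (strictly decreasing $\varphi$).

## 4. Assortment optimization problem

For vectors $m,\rho\in\mathbb R^K$, define

$$
q_{cj}(U)=\begin{cases}a_{cj}-\rho_c\alpha_{cj}&\text{if }c\in U,\\ b_{cj}(U)&\text{if }c\notin U,\end{cases}
\qquad
I_j(U)=\sum_{c\in\mathcal C}m_c\,q_{cj}(U)+\varphi_j(U). \tag{4}
$$

We call $I_j(U)$ the *index* of placement $U$. Fix any linear order on the subsets of $\mathcal C$. The *index plan* $T(m,\rho)$ assigns to each product $j$ the last maximizer of $I_j$ over $\Gamma_j$ in this order.

**Theorem 1.** *Suppose that every product has a monotone coupling.*

*(a) For any $K$, problem (2) has an optimal plan $T^*$ such that $T^*=T(m,\rho)$, where*

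$$
m_c=\frac{\Lambda_c}{D_c(T^*)},\qquad \rho_c=\frac{N_c(T^*)}{D_c(T^*)}. \tag{5}
$$

*(b) For fixed $K$, problem (2) can be solved in strongly polynomial time, using $O(n^{2K+1})$ arithmetic operations. If all placement rewards are zero, $O(n^{2K})$ operations suffice.*

The proof is given in Appendix A. The number $\rho_c$ is the profit per type-$c$ customer and prices cannibalization in channel $c$. The number $m_c$ converts attractiveness into sales.

The index is a first-order approximation of $R$, and it can be inaccurate when a product has a large market share. The proof shows that, at an optimal plan, its error has a favorable sign. Move one product to an index-maximizing placement. Monotonicity implies that the profit from a customer type can only fall if its channel gains the product, and can only rise if its channel loses it. The falls are divided by larger denominators than the index assumes, and the rises by smaller ones. The true gain is therefore at least the gain in the index.

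**Corollary 1.** *For every fixed $K$ and every switching network, the unconstrained MAM problem can be solved in $O(n^{2K})$ operations. Some optimal plan places each product $j$ in a set $U$ that maximizes*

$$
\sum_{c\in U}m_c\big(r_{cj}v_j^{(c)}-\rho_c\alpha_{cj}\big)+\sum_{c\notin U}m_c\sum_{d\in U}r_{dj}u_{dj}^{(c)},
$$

*with $m$ and $\rho$ given by (5).*

For one MNL channel, this rule offers the products whose unit profit exceeds $\rho_1$, up to ties. Index plans are thus the multichannel counterpart of revenue-ordered assortments.

**Remark 1.** We do not claim that every plan satisfying $T=T(m,\rho)$ and (5) is optimal. The algorithm compares all index plans.

The result also applies to the standard deterministic relaxation with limited inventories. Suppose that each sale consumes given nonnegative amounts of some capacitated resources. The *choice-based linear program* selects a distribution over plans to maximize expected profit, subject to expected consumption being within the capacities.

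**Corollary 2.** *For fixed $K$, the choice-based linear program under the MAM can be solved in polynomial time, for any number of resources.*

## 5. Approximation method

A *fractional plan* $p$ gives each product $j$ a distribution $p_j$ on $\Gamma_j$. Let $N_c(p)$, $D_c(p)$ and $\Phi(p)$ be the expectations of $N_c$, $D_c$ and $\sum_j\varphi_j$. These are affine in $p$. Define

$$
\bar R(p)=\sum_{c\in\mathcal C}\Lambda_c\frac{N_c(p)}{D_c(p)}+\Phi(p).
$$

This expression uses ratios of expectations, so sampling a plan from $p$ need not preserve its value. Finally, let

$$
\kappa=\max_{c\in\mathcal C}\frac{\alpha_{c0}+\sum_{j\in\mathcal N}\alpha_{cj}}{\alpha_{c0}}.
$$

**Theorem 2.** *Suppose that $K$ is fixed and every product has a monotone coupling.*

*(a) Any fractional plan $p$ can be converted in $O(n)$ operations into a feasible plan $T$ with $R(T)\ge\bar R(p)$.*

*(b) For $\varepsilon\in(0,1)$, a plan earning at least $1-\varepsilon$ times the optimum can be found in $O\big(n(1+\varepsilon^{-1}\ln\kappa)^K\big)$ operations.*

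The proof is given in Appendix B. Since $\ln\kappa$ is polynomial in the input length, part (b) is an FPTAS. In the MAM, $1/\kappa$ is at least the smallest no-purchase probability under full assortments. If that probability is bounded away from zero, the number of operations is linear in $n$.

## 6. Limits of tractability

### 6.1. Couplings that are not monotone

Fix $K$ and a finite nonempty set $\mathcal L$ of couplings. Let $\mathrm{AO}(\mathcal L)$ be the version of problem (2) in which each product $j$ has a coupling of the form

$$
(\Gamma,\ \gamma_{0j}\varphi,\ \gamma_{1j}b_1,\dots,\gamma_{Kj}b_K),\qquad (\Gamma,\varphi,b_1,\dots,b_K)\in\mathcal L.
$$

The input specifies a member of $\mathcal L$ for each product, the multipliers $\gamma\ge0$, and the parameters $\Lambda$, $a$ and $\alpha$.

**Theorem 3.** *If every coupling in $\mathcal L$ is monotone, then $\mathrm{AO}(\mathcal L)$ is solvable in strongly polynomial time. Otherwise it is NP-hard, even when the own-channel terms have the MNL form $a_{cj}=r_{cj}\alpha_{cj}$.*

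The proof, in Appendix C, shows that any violation of Definition 1 can simulate a fixed cost of listing a product. The hardness of mixed logit, nested assortments and exclusive placement thus has a common source. In particular, for a fixed number of channels, differences among customer types do not by themselves cause hardness.

**Remark 2.** The MAM lets a customer try one alternative channel. Allowing a second attempt in an arbitrary order makes three channels NP-hard. A direct proof is given at the end of Appendix C.

### 6.2. The number of channels

ETH asserts that 3-SAT has no subexponential-time algorithm. It implies that a $k$-clique in an $h$-vertex graph cannot be detected in time $f(k)h^{o(k)}$ for any computable $f$ (Chen, Huang, Kanj, & Xia, 2006). Let $\mathcal S$ denote the input length.

**Theorem 4.** *When $K$ is part of the input, the unconstrained MAM problem is NP-hard, and it is W[1]-hard with parameter $K$. Under ETH, for no computable $f$ can it be solved in time $f(K)\mathcal S^{o(K)}$, or approximated within $1-\varepsilon$ for every given $\varepsilon$ in time $f(K)(\mathcal S/\varepsilon)^{o(K)}$.*

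The proof, in Appendix D, uses $k+2$ channels to encode a $k$-clique problem. The exponents in Theorems 1 and 2 therefore have the right order.

### 6.3. Substitution within a channel

Consider the following extension of the MAM. A type-$c$ customer starts at product $j$ with probability $\lambda_{cj}$. If her current product $j$ is offered in channel $c$, she buys it. Otherwise she does one of three things.

- With probability $P^{(c)}_{ji}$, she moves to product $i$ in channel $c$.
- With probability $\sigma^{(c)}_{dj}$, she looks for $j$ in channel $d$, buys it if it is offered, and leaves if it is not.
- With the remaining probability, she leaves.

We assume that each $P^{(c)}$ has spectral radius below one. All placements are permitted, and unit profits are nonnegative.

The MAM has matrices of rank at most one. Indeed, normalize $v_0^{(c)}+\sum_jv_j^{(c)}=1$ and take

$$
\lambda_{cj}=v_j^{(c)},\qquad P_{ji}^{(c)}=\frac{\alpha_{cj}v_i^{(c)}}{v_j^{(c)}},\qquad \sigma_{dj}^{(c)}=\frac{u_{dj}^{(c)}}{v_j^{(c)}},
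$$

with $0/0=0$. The expected number of visits to $j$ is then $v_j^{(c)}/(1-\sum_{i:\,c\notin T_i}\alpha_{ci})=v_j^{(c)}/D_c(T)$, which gives the MAM probabilities.

**Theorem 5.** *For fixed $K$ and $\ell$, the assortment problem in this model is solvable in polynomial time if every $P^{(c)}$ has rank at most $\ell$. Without a bound on the ranks, it is NP-hard for $K=3$.*

The proof is given in Appendix E.

## 7. Conclusions and future work

For a fixed number of attraction channels coupled as in problem (2), monotonicity separates the strongly polynomial cases from the NP-hard ones. The MAM lies on the tractable side for every switching network, and its optimal assortments are described by two numbers per channel. Under ETH, the exponent of the running time must nevertheless grow with the number of channels.

Several questions remain. Our lower bound does not determine the best exponent for a particular $K$, and much faster exact algorithms may exist for three or four channels. The classification does not cover showrooming, in which the attractiveness of an offered product depends on where else it is displayed. Finally, we have not tested the algorithms numerically, and a comparison with mixed integer programming on retail data would be useful.

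## Appendix A. Proofs of Theorem 1 and its corollaries

Fix a feasible plan $T$, and use $m_c=\Lambda_c/D_c(T)$ and $\rho_c=N_c(T)/D_c(T)$ in (4). Fix a product $j$. For $U\in\Gamma_j$, let $T^U$ be the plan obtained by replacing $T_j$ with $U$, and put $m_c^U=\Lambda_c/D_c(T^U)>0$.

For every plan $T'$ we have $N_c(T')-\rho_cD_c(T')=\sum_iq_{ci}(T_i')-\rho_c\alpha_{c0}$. This quantity vanishes at $T'=T$. Hence

$$
R(T^U)-R(T)=\sum_{c\in\mathcal C}m_c^U\big(q_{cj}(U)-q_{cj}(T_j)\big)+\varphi_j(U)-\varphi_j(T_j). \tag{A.1}
$$

We also use two properties of $q$.

- **(Q1)** The value $q_{cj}(U)$ is the same for all $U$ containing $c$.
- **(Q2)** Adding an eligible channel $c$ to $U$ does not decrease $\varphi_j$ or any $q_{dj}$ with $d\ne c$.

Property (Q2) follows from (Q1) when $d\in U$, and from monotonicity otherwise.

**Lemma A.1.** *Suppose that $T$ cannot be improved by adding product $j$ to one more eligible channel. If $U$ maximizes $I_j$ over $\Gamma_j$, then*

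$$
R(T^U)-R(T)\ge I_j(U)-I_j(T_j).
$$

*Proof.* Let $\delta_c=q_{cj}(U)-q_{cj}(T_j)$. By (A.1), the left side minus the right side equals $\sum_c(m_c^U-m_c)\delta_c$. We show that every term is nonnegative.

*Case $c\in U\setminus T_j$.* Channel $c$ is eligible, so $T_j+c\in\Gamma_j$. Apply (A.1) to this placement. The left side is nonpositive by assumption. By (Q2), the change in $\varphi_j$ and the terms of all channels other than $c$ are nonnegative. Therefore $q_{cj}(T_j+c)\le q_{cj}(T_j)$, which by (Q1) says $\delta_c\le0$. Also $D_c(T^U)\ge D_c(T)$, so $m_c^U\le m_c$.

*Case $c\in T_j\setminus U$.* Now $U+c\in\Gamma_j$, and $I_j(U+c)\le I_j(U)$ by the choice of $U$. Property (Q2) gives $q_{cj}(U+c)\le q_{cj}(U)$, which by (Q1) says $\delta_c\ge0$. Also $D_c(T^U)\le D_c(T)$, so $m_c^U\ge m_c$.

For all other channels, $m_c^U=m_c$. ∎

*Proof of Theorem 1(a).* Among the optimal plans, choose $T$ to maximize the sum of the positions of $T_1,\dots,T_n$ in the fixed linear order. Take any product $j$, and let $U$ be the last maximizer of $I_j$. By optimality and Lemma A.1,

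$$
0\ge R(T^U)-R(T)\ge I_j(U)-I_j(T_j)\ge0.
$$

Thus $T_j$ maximizes $I_j$, so it does not come after $U$. Moreover, $T^U$ is optimal, so by the choice of $T$ the set $U$ does not come after $T_j$. Hence $T_j=U$. ∎

*Proof of Theorem 1(b).* Put $\theta=(m_1,\dots,m_K,m_1\rho_1,\dots,m_K\rho_K)$. Each $I_j(U)$ is an affine function of $\theta$ whose coefficients come from the input. We regard it as a function on all of $\mathbb R^{2K}$.

The zero sets of the nonconstant differences $I_j(U)-I_j(U')$ form an arrangement of at most $4^Kn$ hyperplanes. On each relatively open face, of any dimension, all these differences have constant sign. The index plan is therefore constant on each face.

For fixed $p\ge2$, an arrangement of $O(n)$ hyperplanes in $\mathbb R^p$ has $O(n^p)$ faces. These can be listed, with a point in each, in $O(n^p)$ operations (Edelsbrunner, O'Rourke, & Seidel, 1986). For each face, compute the index plan and its profit in $O(n)$ operations, and return the best plan found. All candidates are feasible, and by part (a) one of them is optimal. The total is $O(n^{2K+1})$ operations. Since the dimension is fixed, all intermediate numbers have polynomial length.

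If all $\varphi_j$ vanish, the indices are homogeneous in $\theta$. Since $m_1>0$ in (5), we may restrict to $\theta_1=1$. This lowers the dimension by one and gives $O(n^{2K})$ operations. For $K=1$, the faces are then found by sorting. ∎

Corollary 1 follows by substituting (3).

*Proof of Corollary 2.* The linear program is feasible, because the empty plan consumes nothing, and it is bounded. Separating over its dual means maximizing the MAM profit after resource prices have been subtracted from the $r_{cj}$. Some adjusted profits may be negative.

Remove from a plan all channel–product pairs with negative adjusted profit. No denominator increases, and no numerator in the sales of a remaining pair decreases. The adjusted profit therefore does not fall.

We may thus restrict $\Gamma_j$ to the subsets of those channels in which $j$ has nonnegative adjusted profit. This coupling is monotone, so Theorem 1 gives a polynomial separation algorithm. The equivalence of separation and optimization, including recovery of a primal optimum with polynomial support (Grötschel, Lovász, & Schrijver, 1988), completes the proof. ∎

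## Appendix B. Proof of Theorem 2

*Part (a).* Fix a product $j$. We show that $p_j$ can be replaced by a single placement without decreasing $\bar R$.

Let $N_c^\circ$ and $D_c^\circ>0$ be $N_c(p)$ and $D_c(p)$ with the contribution of $j$ removed. Draw $U$ from $p_j$, and let $x_c=\Pr(c\in U)$, so that $D_c(p)=D_c^\circ+\alpha_{cj}x_c$. Form $U'\supseteq U$ by adding each missing channel $c$, independently, with probability

$$
\eta_c=\frac{\alpha_{cj}x_c}{D_c(p)}.
$$

An ineligible channel has $x_c=0$ and is never added. Hence $U'\in\Gamma_j$. Moreover,

$$
1-\eta_c=\frac{D_c^\circ}{D_c(p)},\qquad
\Pr(c\in U')=1-(1-x_c)(1-\eta_c)=\frac{x_c(D_c^\circ+\alpha_{cj})}{D_c(p)}.
$$

When $c\notin U'$, monotonicity gives $b_{cj}(U')\ge b_{cj}(U)$. If we replace $p_j$ by $U'$, the expected ratio of channel $c$ is therefore at least

$$
\begin{aligned}
&\Pr(c\in U')\,\frac{N_c^\circ+a_{cj}}{D_c^\circ+\alpha_{cj}}
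+(1-\eta_c)\,\frac{\mathbb E\big[\mathbb 1_{c\notin U}\,(N_c^\circ+b_{cj}(U))\big]}{D_c^\circ}\\
&\qquad=\frac{N_c^\circ+x_ca_{cj}+\mathbb E\big[\mathbb 1_{c\notin U}\,b_{cj}(U)\big]}{D_c(p)}
=\frac{N_c(p)}{D_c(p)}.
\end{aligned}
$$

Also $\varphi_j(U')\ge\varphi_j(U)$. So the expected value of $\bar R$ does not decrease, and some member of $\Gamma_j$ does at least as well as $p_j$.

We find such a member by trying at most $2^K$ placements. If the sums $N_c(p)$, $D_c(p)$ and $\Phi(p)$ are maintained, this takes $O(1)$ operations. Treating the products in turn proves (a).

*Part (b).* Let each $\Delta_c$ range over the values $\alpha_{c0}(1+\varepsilon)^i$ with $0\le i\le\lceil\ln\kappa/\ln(1+\varepsilon)\rceil$. For every resulting vector $\Delta$, consider the linear program

$$
\max_p\ \sum_{c\in\mathcal C}\Lambda_c\frac{N_c(p)}{\Delta_c}+\Phi(p)
\qquad\text{s.t.}\quad D_c(p)\le\Delta_c\quad\forall c\in\mathcal C. \tag{B.1}
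$$

Its $O(n)$ nonnegative variables are divided into groups that each sum to one, and it has $K$ further constraints. For fixed $K$, such a multiple-choice linear program can be solved in $O(n)$ operations (Zemel, 1984).

Since $N_c(p)\ge0$, every feasible $p$ has $\bar R(p)$ at least equal to its objective value in (B.1). Let $T^*$ be optimal for (2). Some grid vector satisfies $D_c(T^*)\le\Delta_c\le(1+\varepsilon)D_c(T^*)$ for all $c$. For this vector, $T^*$ is feasible in (B.1), with value at least $R(T^*)/(1+\varepsilon)\ge(1-\varepsilon)R(T^*)$.

The grid has $O((1+\varepsilon^{-1}\ln\kappa)^K)$ points. Taking the best solution over the grid and applying part (a) proves (b). ∎

## Appendix C. Proof of Theorem 3

Nonnegative multipliers preserve monotonicity, so the first statement follows from Theorem 1.

Now let $(\Gamma,\varphi,b_1,\dots,b_K)\in\mathcal L$ be nonmonotone, and let $A$ be its set of eligible channels. There are $U_0\in\Gamma$ and $d\in A\setminus U_0$ for which one of the following cases holds. In each case we define a function $\chi\ge0$ on $\Gamma$.

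1. $U_0+d\notin\Gamma$. Put $\chi=0$.
2. $U_0+d\in\Gamma$ and $\varphi(U_0+d)<\varphi(U_0)$. Put $\chi=\varphi$.
3. $U_0+d\in\Gamma$ and $b_e(U_0+d)<b_e(U_0)$ for some $e\notin U_0+d$. Put $\chi(U)=b_e(U)$ if $e\notin U$, and $\chi(U)=0$ otherwise.

Let $M=1+\max\chi$ and

$$
\psi(U)=\chi(U)-M\,\big|(U\setminus\{d\})\,\triangle\,U_0\big|.
$$

If $U\setminus\{d\}\ne U_0$, then $\psi(U)<0\le\psi(U_0)$. If $U_0+d\in\Gamma$, then $\psi(U_0+d)<\psi(U_0)$. So $U_0$ is the unique maximizer of $\psi$. Since $d$ is eligible,

$$
\beta=\psi(U_0)-\max\{\psi(U):U\in\Gamma,\ d\in U\}
$$

is well defined and positive. Both $M$ and $\beta$ are constants of the coupling.

**Construction.** We reduce from Subset Sum, which is NP-hard (Garey & Johnson, 1979). The input consists of positive integers $s_1,\dots,s_n$ and a positive integer target $B$. Let $s=\sum_js_j$, and choose an integer

$$
H>\max\{2s,\ 2KMs^2(B+s)/\beta\}
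$$

of polynomial length. Create one *item* for each $s_j$ and one *anchor* for each $c\in A\setminus\{d\}$. All these products use the chosen coupling. Parameters not specified below are zero.

- In channel $d$, set $\alpha_{d0}=B$ and $\Lambda_d=4\beta B$. Item $j$ has $a_{dj}=\alpha_{dj}=s_j$.
- In channel $c\in A\setminus\{d\}$, set $\alpha_{c0}=H$ and $\Lambda_c=2H$. The anchor of $c$ has $\alpha=H$ and $a=2MH$ there. Item $j$ has $\alpha_{cj}=s_j$, and it has $a_{cj}=2Ms_j$ if $c\in U_0$.
- In channel $c\notin A$, set $\alpha_{c0}=\Lambda_c=1$.
- Item $j$ has multiplier $\gamma_{0j}=s_j$ in case 2, and $\gamma_{ej}=s_j$ in case 3.

All own-channel terms have the MNL form.

**Evaluation.** For a given plan, let $y_c=\sum_{j:\,c\in T_j}s_j$ and $X=\sum_js_j\chi(T_j)\le Ms$, where the sums run over items. Put $X_c=X$ if we are in case 3 and $c=e$, and $X_c=0$ otherwise.

Take $c\in A\setminus\{d\}$. Without its anchor, this channel has ratio at most $3Ms/H<2M$. The anchor has $a/\alpha=2M$ and affects no other term. We may therefore assume that its placement contains $c$. Channel $c$ then contributes

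$$
2MH+(\pm My_c+X_c)\,\frac{2H}{2H+y_c},
$$

with the plus sign exactly when $c\in U_0$. Replacing the last fraction by one changes this by at most $Ms^2/H$. In addition,

$$
\sum_{c\in A\setminus\{d\}}\pm y_c=\sum_js_j\Big(|U_0|-\big|(T_j\setminus\{d\})\triangle U_0\big|\Big).
$$

Consequently, up to an error of at most $KMs^2/H$, the profit equals

$$
2MH(|A|-1)+Ms|U_0|+\sum_js_j\psi(T_j)+\frac{4\beta By_d}{B+y_d}.
$$

Given the set of items offered in channel $d$, the maximum of $\sum_js_j\psi(T_j)$ is $s\psi(U_0)-\beta y_d$. Finally,

$$
\frac{4By}{B+y}-y=B-\frac{(y-B)^2}{B+y}. \tag{C.1}
$$

The optimum is thus within $KMs^2/H$ of a known constant minus $\beta\min_y(y-B)^2/(B+y)$, where $y$ ranges over the subset sums. The subtracted quantity is zero if $B$ is a subset sum, and at least $\beta/(B+s)$ otherwise. By the choice of $H$, the error is less than half this gap. ∎

*Proof of Remark 2.* Let $r_{1j}=0$, $r_{2j}=1$ and $r_{3j}=2$. Exactly $s_j$ type-1 customers want product $j$. They do not substitute, and if $j$ is missing they try channel 2 and then channel 3. There are $4B$ type-2 customers, who follow an MNL model with weights $s_j$ and no-purchase weight $B$. Type 3 has no demand.

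It is optimal to offer nothing in channel 1 and everything in channel 3. If the products in channel 2 have total weight $y$, the profit is $2s-y+4By/(B+y)$. By (C.1), it reaches $2s+B$ exactly when $y=B$. ∎

## Appendix D. Proof of Theorem 4

Let $G$ be a simple graph on $\{1,\dots,h\}$, and let $2\le k\le h$. For $t\in\{1,\dots,h\}^k$, let $Q(t)$ count the pairs $c<d$ for which $t_c$ and $t_d$ are adjacent. Then $G$ has a $k$-clique if and only if $\max_tQ(t)=\binom k2$. We construct an MAM instance whose optimum is $\max_tQ(t)$ plus a known constant.

**Step 1: a representation of $Q$.** Let $\mathcal M=\{1,1/2,\dots,1/h\}$ and $L=2h^2$. For $x,y\in\mathcal M$, put $E(x,y)=1$ if the vertices $1/x$ and $1/y$ are adjacent, and $E(x,y)=0$ otherwise.

Distinct members of $\mathcal M$ differ by more than $h^{-2}$ and by less than one. Hence the $h^2$ numbers $Lx+y$ are positive and at least $h^{-2}$ apart. The same holds for the numbers $Lx-y$. Call these two sets $Z_+$ and $Z_-$, and define

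$$
f_+(Lx+y)=h^4(Lx+y)^2+E(x,y),\qquad f_-(Lx-y)=h^4(Lx-y)^2.
$$

The piecewise linear interpolations of both functions are convex. Indeed, at each interior point the quadratic part raises the slope by at least $2h^2$, while the part coming from $E$ changes it by at most $2h^2$. So on $Z_\pm$, the function $f_\pm(z)$ equals an affine function plus $\sum_{\tau\in Z_\pm}\omega^\pm_\tau\max\{z,\tau\}$, with all $\omega^\pm_\tau\ge0$.

Now use the identities

$$
f_+(Lx+y)+f_-(Lx-y)=E(x,y)+2h^4(L^2x^2+y^2),
$$

$$
\max\{Lx-y,\tau\}=\max\{Lx,y+\tau\}-y.
$$

They show that $E(x,y)$ is the sum of a function of $x$, a function of $y$, and

$$
\sum_{\tau\in Z_+}\omega_\tau^+\big(\tau+\max\{\tau,\,Lx+y\}\big)
+\sum_{\tau\in Z_-}\omega_\tau^-\big(Lx+\max\{Lx,\,y+\tau\}\big).
$$

Put $m_0=1$ and $m_c=1/t_c$ for $1\le c\le k$. Summing over the pairs $c<d$ gives

$$
Q(t)=\sum_{c=1}^kg_c(t_c)+\sum_{j\in J}F_j(m),\qquad
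F_j(m)=z_jm_{e_j}+\max\Big\{z_jm_{e_j},\ \sum_{c\ne e_j}p_{cj}m_c\Big\}. \tag{D.1}
$$

Here $|J|\le k^2h^2$ and $z_j,p_{cj}\ge0$, and the indices $e_j$ and $c$ in $F_j$ lie in $\{0,\dots,k\}$. All coefficients and all values $g_c(t)$ can be computed in polynomial time. Their absolute values are bounded by a fixed polynomial in $h$.

**Step 2: the instance.** The channels are $0,1,\dots,k$ and one further channel $*$, whose customers have no demand. Let $\bar g=\max_{c,t}|g_c(t)|$ and $M=2h^3\bar g$. For $1\le c\le k$ and $1\le i<h$, put

$$
\xi_{ci}=\frac{M}{i(i+1)}+g_c(i+1)-g_c(i).
$$

These numbers are nonnegative and nonincreasing in $i$, because $\xi_{ci}\ge M/h^2-2\bar g\ge0$ and $\xi_{ci}-\xi_{c,i+1}\ge2M/h^3-4\bar g=0$.

Let $W=2+\sum_{j\in J}\big(z_j+\sum_{c\ne e_j}p_{cj}\big)$. We use three kinds of products, with all unspecified parameters equal to zero.

- *Interaction product $j\in J$.* Its unit profit is 1 in channel $e_j$ and 2 in channel $*$. Type $e_j$ has attractiveness $z_j$ and switching weight $z_j$ toward $*$. Every other type $c\in\{0,\dots,k\}$ has attractiveness $p_{cj}$ and switching weight $p_{cj}$ toward $e_j$.
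- *Level product $(c,i)$*, for $1\le c\le k$ and $1\le i<h$. Its unit profit is 1 in channel $c$. Type $c$ has attractiveness $W$. Type 0 has attractiveness $\xi_{ci}$ and switching weight $\xi_{ci}$ toward $c$.
- *Base product of channel $c$*, for $1\le c\le k$. Its unit profit is $M+W$ in channel $c$, and type $c$ has $v=w=1$.

For $1\le c\le k$, set $\Lambda_c=W$ and choose $v_0^{(c)}$ so that $\alpha_{c0}=W$. The choice of $W$ ensures $v_0^{(c)}\ge1$. Also set $v_0^{(0)}=v_0^{(*)}=\Lambda_*=1$ and $\Lambda_0=\alpha_{00}$.

**Step 3: the optimum.** The only positive product coefficients $\alpha$ are those of the level products $(c,i)$ in channel $c$, and they equal $W$. Suppose that channel $c$ offers $t_c-1$ of its level products. Then $\Lambda_c/D_c=1/t_c=m_c$ for $1\le c\le k$, and $\Lambda_0/D_0=m_0$. We fix $t$ and optimize the remaining decisions, which separate.

An interaction product $j$ is best offered in $*$ and withheld from all channels other than $*$ and $e_j$. Offering it in $e_j$ then earns $z_jm_{e_j}+\sum_{c\ne e_j}p_{cj}m_c$, and withholding it earns $2z_jm_{e_j}$. Its best contribution is $F_j(m)$.

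Level products are best withheld from channel 0. Since $\xi_{ci}$ is nonincreasing in $i$, channel $c$ should offer its first $t_c-1$ level products. It should also offer its base product. Together these earn

$$
\frac{M+W}{t_c}+\frac{W(t_c-1)}{t_c}+\sum_{i<t_c}\xi_{ci}=W+M-g_c(1)+g_c(t_c).
$$

By (D.1), the optimum is therefore

$$
R_0+\max_tQ(t),\qquad R_0=\sum_{c=1}^k\big(W+M-g_c(1)\big).
$$

The reduction takes polynomial time and has $K=k+2$. Since Clique is NP-hard and W[1]-hard, so is the MAM problem. The ETH bound for exact algorithms follows from the result quoted in Section 6.2.

Finally, $R_0$ is positive and bounded by a fixed polynomial in $h$. Take $\varepsilon=1/(2R_0+2k^2)$. A $(1-\varepsilon)$-approximate plan earns more than $R_0+\binom k2-1$ if and only if $G$ has a $k$-clique. Since $1/\varepsilon$ is polynomial in $h$, the bound for approximation follows as well. ∎

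## Appendix E. Proof of Theorem 5

**Bounded rank.** Fix a plan $T$. Let $V_{ci}$ be the expected profit from a type-$c$ customer who is currently at product $i$, and write $V_c=(V_{ci})_i$. Let $m_{cj}$ be $\Lambda_c$ times the expected number of visits of a type-$c$ customer to product $j$. Define

$$
q_{cj}(U)=\begin{cases}r_{cj}-(P^{(c)}V_c)_j&\text{if }c\in U,\\[2pt] \sum_{d\in U}\sigma_{dj}^{(c)}r_{dj}&\text{if }c\notin U,\end{cases}
\qquad I_j(U)=\sum_{c\in\mathcal C}m_{cj}\,q_{cj}(U).
$$

Properties (Q1) and (Q2) of Appendix A hold, with $\varphi_j=0$.

We next derive (A.1) by the usual comparison of two policies in a Markov decision process. Replace $T_j$ by $U$. Let $\hat P$ be $P^{(c)}$ with the rows of the products now offered in channel $c$ set to zero, and let $\hat g$ be the new vector of one-step expected profits. The new values satisfy $V_c^U=\hat g+\hat PV_c^U$, so

$$
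(\mathrm{Id}-\hat P)(V_c^U-V_c)=\hat g+\hat PV_c-V_c.
$$

The right side vanishes outside coordinate $j$, where it equals $q_{cj}(U)-q_{cj}(T_j)$. Multiply by $\Lambda_c\lambda_c^\top(\mathrm{Id}-\hat P)^{-1}$ and sum over $c$. This gives (A.1), with $m_c^U$ replaced by the value $m_{cj}^U$ under the new plan.

The probability that a type-$c$ customer ever reaches $j$ does not depend on the placement of $j$. If it is zero, channel $c$ contributes to neither (A.1) nor $I_j$. If it is positive, all the $m_{cj}^U$ are positive and depend on $U$ only through whether $c\in U$. They are no larger when $c\in U$, because an offered product is visited at most once. These are the only facts about the weights that Lemma A.1 uses. That lemma and the proof of Theorem 1(a) therefore apply, and some optimal plan is its own index plan.

Finally, compute factorizations $P^{(c)}=X_cY_c^\top$ with $n\times\ell$ matrices, whose rows we denote by $X_{cj}$ and $Y_{cj}$. Put $\eta_c=Y_c^\top V_c$ and $\zeta_c=\sum_{i:\,c\notin T_i}m_{ci}X_{ci}^\top$. Then

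$$
(P^{(c)}V_c)_j=X_{cj}\eta_c,\qquad m_{cj}=\Lambda_c\lambda_{cj}+Y_{cj}\zeta_c.
$$

Every index is thus affine in the $K(\ell^2+2\ell)$ entries of $\eta_c$, $\zeta_c$ and $\zeta_c\eta_c^\top$, with coefficients that depend only on the input. Treat these entries as free coordinates and enumerate the arrangement as in Theorem 1(b). This produces polynomially many plans, including an optimal one. Each is evaluated by solving $K$ linear systems.

**Unbounded rank.** Vertex Cover is NP-hard for graphs without isolated vertices that are given with a proper 3-coloring. Indeed, subdividing every edge twice makes such a coloring available and raises the cover number by the original number of edges (Poljak, 1974).

Take such a graph $(\mathcal V,\mathcal E)$, and identify the colors with the three channels. Orient the edges arbitrarily, and let $o_x$ be the out-degree of vertex $x$. The products are the vertices and the edges.

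- For a vertex $x$ of color $c$, exactly $\deg(x)$ type-$c$ customers start at $x$, and $r_{cx}=(1+o_x)/\deg(x)$. If $x$ is withheld from channel $c$, they move to a uniformly random incident edge.
- For an edge from $x$ to $y$, let $c$ and $d$ be the colors of $x$ and $y$, and let $e$ be the third color. Its unit profits in $c,d,e$ are $1,0,2$. If it is missing, type-$c$ customers switch to $e$ and type-$d$ customers switch to $c$.

There are no other arrivals or transitions, so each $P^{(c)}$ is nilpotent.

Let $\mathcal X$ be the set of vertices withheld from the channel of their color. A vertex outside $\mathcal X$ earns $1+o_x$. The edge from $x$ to $y$ is best offered in $e$ and withheld from $d$. It then earns $\mathbb 1_{x\in\mathcal X}+\mathbb 1_{y\in\mathcal X}$ if offered in $c$, and $2\cdot\mathbb 1_{x\in\mathcal X}$ otherwise. Its best contribution is

$$
\mathbb 1_{x\in\mathcal X}+\max\{\mathbb 1_{x\in\mathcal X},\mathbb 1_{y\in\mathcal X}\}.
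$$

The best profit for a given $\mathcal X$ is therefore

$$
|\mathcal V|+2|\mathcal E|-|\mathcal X|-\#\{\text{edges with no endpoint in }\mathcal X\}.
$$

Adding an endpoint of an uncovered edge to $\mathcal X$ never lowers this value. So the optimum equals $|\mathcal V|+2|\mathcal E|$ minus the size of a minimum vertex cover. ∎
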